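\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Derivation of the exposure time weights in stepped wedge cluster randomized trials by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual analysis of a stepped wedge trial fits a single treatment effect, although the true effect may depend on how long a cluster has been treated. Kenny, Voldal, Xia, Heagerty and Hughes found closed forms for the resulting estimator and for its expectation, a combination of the effects at each exposure time with weights that can be negative. We give a short, self-contained proof of both formulas. One normal equation identifies the estimator up to a constant. The treated cells of the design form a triangle on which the coefficients of the estimator are linear, so the constant and the weights are each a number of cells multiplied by the value of this linear function at a center of symmetry. No matrix inverse is computed, no sum of squares is evaluated, and the estimator is not split into components.
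\end{abstract}

\section{Introduction}\label{sec_intro}

A stepped wedge cluster randomized trial rolls an intervention out to groups of individuals in a random order, until every group has received it. The common analysis, due to Hussey and Hughes \cite{hussey}, adjusts for study time and for clustering and represents the intervention by one coefficient. It is called an \textit{immediate treatment} (IT) model, since it does not let the effect change with \textit{exposure time}, the number of periods for which a cluster has been treated.

Kenny et al.\ \cite{kenny} determined what this model estimates when the effect does change with exposure time. Their proof starts from a matrix expression for the estimator due to Matthews and Forbes \cite{matthews}. It inserts the inverse covariance matrix and evaluates four bilinear forms, two of them with the formula for a sum of squares. Two further calculations remove the intercept and the time trend, and three double sums then give the weights.

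Chen et al.\ \cite{chen} recovered the weights as a special case of a result for trials with several interventions. They invert a partitioned matrix, express the expectation through two scalars and two vectors given in closed form, and recombine these four quantities.

Halkiewicz and Alexeev \cite{halkiewicz} recovered the weights from the classical decomposition of the estimator into within-cluster and between-cluster parts \cite{maddala}. This route requires the decomposition, a set of weights for each part, and a mixing proportion determined by two sums of squares. Related formulas were obtained by Lee et al.\ \cite{lee} for effects that depend on study time, and by Wang et al.\ \cite{wang} for anticipation effects.

Each of these three derivations of the exposure time weights evaluates several pieces and then assembles them. We show that the pieces are not needed. The treated cells have three coordinates that can be permuted freely, and this symmetry gives the numerator and the denominator of the weights directly, already in factored form.

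Section \ref{sec_theorem} states the theorem, section \ref{sec_methods} describes the two steps of the argument and their origins, and section \ref{sec_discussion} compares it with earlier derivations. Appendix \ref{app_other} treats two variants of the model. The whole proof is in Appendix \ref{app_proof}, which can be read directly after the theorem.

\section{The IT estimator under a time-varying treatment effect}\label{sec_theorem}

A \textit{standard} design has $Q\ge2$ sequences, each with the same number of clusters, and $J=Q+1$ time points. A new sample of $n$ individuals is taken from each cluster at each time point. Sequence $q$ is treated at time $j$ when $j>q$, and its exposure time is then $j-q$. We call the pair $(q,j)$ a \textit{cell}, write $x_{qj}=I\{j>q\}$ for its treatment indicator, and write $\bar Y_{qj}$ for its mean outcome. For individual $k$ at time $j$ in a cluster $i$ belonging to sequence $q$, the IT model is
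\begin{equation}\label{eq_it}
Y_{ijk}=\mu+\beta_j+\delta x_{qj}+\alpha_i+\epsilon_{ijk},
\end{equation}
where $\beta_1=0$, and the terms $\alpha_i\sim N(0,\tau^2)$ and $\epsilon_{ijk}\sim N(0,\sigma^2)$ are all independent, with $\tau^2\ge0$ and $\sigma^2>0$. The data instead follow
\begin{equation}\label{eq_true}
Y_{ijk}=\mu+\beta_j+\delta(j-q)\,x_{qj}+\alpha_i+\epsilon_{ijk},
\end{equation}
where $\delta(1),\dots,\delta(Q)$ are arbitrary and the treatment term is zero for $j\le q$. Let $\Sigma$ be the covariance matrix of the vector of all individual outcomes. Weighted least squares chooses the fixed effects in (\ref{eq_it}) to minimize $r'\Sigma^{-1}r$, where $r$ is the vector of outcomes minus their fitted fixed effects.

\begin{theorem}[Kenny et al.\ \cite{kenny}]\label{thm_main}
In a standard design, let $\phi=\tau^2/(\tau^2+\sigma^2/n)$. The weighted least squares estimator of $\delta$ in model (\ref{eq_it}) is
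\begin{equation}\label{eq_estimator}
\hat\delta=\frac{12(1+\phi Q)}{Q(Q+1)(\phi Q^2+2Q-\phi Q-2)}
\sum_{q=1}^Q\sum_{j=1}^J\left[QI\{j>q\}-j+1+\frac{\phi Q(2q-Q-1)}{2(1+\phi Q)}\right]\bar Y_{qj}.
\end{equation}
Under model (\ref{eq_true}), its expectation is $E[\hat\delta]=\sum_{s=1}^{J-1}w(Q,\phi,s)\,\delta(s)$, where
\begin{equation}\label{eq_weights}
w(Q,\phi,s)=\frac{6(s-Q-1)\big((1+2\phi Q)s-(1+\phi+\phi Q)Q\big)}{Q(Q+1)(\phi Q^2+2Q-\phi Q-2)}.
\end{equation}
\end{theorem}

\begin{proof}
The argument is given in full in Appendix \ref{app_proof}.
\end{proof}

The proof delivers the weights in a form that is easier to interpret. With $\gamma=\phi Q/\{2(1+\phi Q)\}$, they sum to one and equal a positive constant times
\[
\underbrace{(Q+1-s)}_{\text{cells with exposure time }s}\times
\underbrace{\left[\frac{Q-s}{2}-\gamma(s-1)\right]}_{\text{their mean coefficient}}.
\]
Correlation within clusters thus subtracts from the mean coefficient an amount that grows linearly with exposure time. A weight is negative exactly when $Q-s<2\gamma(s-1)$, which holds at $s=Q$ whenever $\phi>0$.

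\section{Methods}\label{sec_methods}

\subsection{One normal equation}

Let $h_{qj}$ be the expression in square brackets in (\ref{eq_estimator}). Multiplying $h$ by $\Sigma$ gives a combination of the regressors, so $h$ is orthogonal to the residuals. Since $h$ also sums to zero at each time point, this single equation involves no estimate other than $\hat\delta$.

This step is classical in spirit. It is the elimination of nuisance regressors of Frisch and Waugh \cite{frisch} and Lovell \cite{lovell}, and checking that $\Sigma h$ lies in the span of the regressors is the familiar criterion for a best linear unbiased estimator \cite{zyskind}. Obtaining weights by adding up cell coefficients is also standard \cite{dechaisemartin,halkiewicz}. The proof carries out these operations directly and quotes none of these results.

\subsection{The triangle of treated cells}

It remains to add up $h$ over all treated cells and over those with a given exposure time. Mark the points $q<j$ in the list $1,\dots,J$, and let $a$, $b$ and $c$ count the unmarked points before, between and after them. The treated cells then correspond to the triples of nonnegative integers with sum $Q-1$, and $h$ is linear in $(a,b,c)$. Table \ref{table_triangle} gives an example.

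\begin{table}[ht]
\centering
\small
\begin{tabular}{|c|cccc|cccc|}
\hline
 & \multicolumn{4}{c|}{\textbf{Coordinates} $(a,b,c)$} & \multicolumn{4}{c|}{\textbf{Coefficient} $h=c+\gamma(a-b-c)$}\\
 & $j=2$ & $j=3$ & $j=4$ & $j=5$ & $j=2$ & $j=3$ & $j=4$ & $j=5$\\
\hline
$q=1$ & $(0,0,3)$ & $(0,1,2)$ & $(0,2,1)$ & $(0,3,0)$ & $3-3\gamma$ & $2-3\gamma$ & $1-3\gamma$ & $-3\gamma$\\
$q=2$ & & $(1,0,2)$ & $(1,1,1)$ & $(1,2,0)$ & & $2-\gamma$ & $1-\gamma$ & $-\gamma$\\
$q=3$ & & & $(2,0,1)$ & $(2,1,0)$ & & & $1+\gamma$ & $\gamma$\\
$q=4$ & & & & $(3,0,0)$ & & & & $3\gamma$\\
\hline
\end{tabular}
\caption{The treated cells for $Q=4$. The diagonals with exposure times $1,2,3,4$ have totals $6$, $3-3\gamma$, $1-4\gamma$ and $-3\gamma$. Dividing by the grand total $10(1-\gamma)$ gives the weights.}
\label{table_triangle}
\end{table}

Over the whole triangle the three coordinates have the same mean, and along a diagonal $a$ and $c$ have the same mean. This is the well-known exchangeability of the gaps in a sample drawn without replacement. Our contribution is its use to evaluate the estimator and its weights, which we have not seen elsewhere. It differs from the centrosymmetry used in optimal stepped wedge design \cite{hooper}, which reverses time and exchanges treatment with control.

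\section{Discussion}\label{sec_discussion}

\subsection{Comparison with earlier derivations}

Relative to the original proof \cite{kenny}, one multiplication by $\Sigma$ replaces the imported matrix formula, the explicit inverse and the two bilinear forms in the numerator. The two quadratic forms in the denominator are replaced by the mean of a linear function over a triangle, and the final three double sums by its mean over a line segment. The only summation formula used is that of an arithmetic progression. The argument also starts from the individual outcomes, so no separate reduction to cell means is required.

The later derivations \cite{chen,halkiewicz} serve wider aims, and our comparison with them concerns the intermediate results that their main texts set out on the way to (\ref{eq_weights}). None of those results has to be established here: there is no partitioned inverse, no within-cluster or between-cluster estimator, and no mixing proportion. The only two totals evaluated over the treated cells are the numerator and the denominator of the answer.

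\subsection{Assumptions and limitations}

The hypotheses are those of the original theorem. The condition $Q\ge2$ is implicit there, since for $Q=1$ treatment is confounded with time and the denominator in (\ref{eq_estimator}) vanishes. Normality is never used. Formula (\ref{eq_estimator}) is algebraic and remains true with estimated variance components, whereas the expectation formula, here as in \cite{kenny}, treats $\phi$ as nonrandom. The symmetry depends on equal allocation to sequences, and we make no claim about unbalanced designs.

\section{Conclusions}

In a standard stepped wedge design, the coefficients of the IT estimator are linear on the triangle of treated cells. The value at the center of the triangle determines the normalizing constant, and the values at the midpoints of the diagonals determine the exposure time weights.

\appendix

\section{The IT estimator under other effect and correlation structures}\label{app_other}

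Two known variants follow from the proof in Appendix \ref{app_proof}, whose notation we use. Neither is needed for Theorem \ref{thm_main}.

\subsection{Effects that vary with study time}

Suppose the effect in a treated cell is $\xi_j$ in place of $\delta(j-q)$. By (\ref{eq_ratio}), the weight of $\xi_j$ is the total of $h$ over the $j-1$ treated cells at time $j$, divided by $H$. These cells have $c=J-j$ and are permuted by exchanging $a$ and $b$, so $a-b$ has mean zero on them. By (\ref{eq_linear}) and (\ref{eq_H}), the weight is
\[
\frac{(j-1)(1-\gamma)(J-j)}{H}=\frac{6(j-1)(J-j)}{Q(Q+1)(Q-1)}.
\]
This is Theorem 1 of Lee et al.\ \cite{lee}. The symmetry explains why these weights are nonnegative and free of $\phi$.

\subsection{A random time effect}

Add independent cluster-by-time random effects with mean zero and variance $\nu^2$ to both models. On vectors that are constant within cells, this changes the action of $\Sigma$ only by replacing $\sigma^2$ with $\sigma^2+n\nu^2$. The proof therefore gives Theorem \ref{thm_main} with $\phi=\tau^2/(\tau^2+\nu^2+\sigma^2/n)$. This correlation structure is also considered in \cite{kenny,lee}.

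\section{Proofs}\label{app_proof}

Define
\[
\gamma=\frac{\phi Q}{2(1+\phi Q)}=\frac{nQ\tau^2}{2(\sigma^2+nJ\tau^2)},\qquad
z_{qj}=Qx_{qj}-(j-1),\qquad
h_{qj}=z_{qj}+\gamma(2q-J),
\]
so that $h_{qj}$ is the bracket in (\ref{eq_estimator}). Let $H$ be the total of $h_{qj}$ over all treated cells, and let $H_s$ be its total over the cells with $j-q=s$.

\medskip
\noindent\textbf{Step 1: one normal equation.}
Regard $z$ and $h$ as vectors indexed by individuals, each individual receiving the value of their cell. The matrix $\Sigma$ multiplies each entry of a vector by $\sigma^2$ and adds $\tau^2$ times the total over that entry's cluster. The total of $z$ over a cluster in sequence $q$ is $n\{Q(J-q)-QJ/2\}=-nQ(2q-J)/2$. Hence
\[
(\Sigma h)_{qj}=\sigma^2z_{qj}+(2q-J)\left\{\gamma(\sigma^2+nJ\tau^2)-\frac{nQ\tau^2}{2}\right\}=\sigma^2z_{qj}.
\]
The normal equations say that the residual vector $r$ of the fit satisfies $v'\Sigma^{-1}r=0$ for every combination $v$ of the regressors in (\ref{eq_it}). The vector $z$ is such a combination, being $Qx$ plus a function of time. So $h'r=\sigma^2z'\Sigma^{-1}r=0$. As all cells contain equally many individuals, this reads
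\[
\sum_{q,j}h_{qj}\big(\bar Y_{qj}-\hat\mu-\hat\beta_j-\hat\delta x_{qj}\big)=0.
\]
For each $j$ we have $\sum_qh_{qj}=0$, because $j-1$ of the $Q$ sequences are treated at time $j$ and $q$ has mean $J/2$. Terms that depend only on time therefore drop out, both in the last display and on taking expectations under (\ref{eq_true}):
\begin{equation}\label{eq_ratio}
H\hat\delta=\sum_{q,j}h_{qj}\bar Y_{qj},\qquad
E[H\hat\delta]=\sum_{s=1}^QH_s\,\delta(s).
\end{equation}

\medskip
\noindent\textbf{Step 2: two averages.}
The map $(q,j)\mapsto(a,b,c)=(q-1,\;j-q-1,\;J-j)$ is a bijection from the $Q(Q+1)/2$ treated cells to the triples of nonnegative integers with sum $Q-1$. On a treated cell, $z_{qj}=c$ and $2q-J=a-b-c$, so
\begin{equation}\label{eq_linear}
h_{qj}=c+\gamma(a-b-c).
\end{equation}
The set of triples is unchanged by permuting the coordinates, so each coordinate has mean $(Q-1)/3$. Thus
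\begin{equation}\label{eq_H}
H=\frac{Q(Q+1)}{2}\cdot\frac{(1-\gamma)(Q-1)}{3}
=\frac{Q(Q+1)(Q-1)(2+\phi Q)}{12(1+\phi Q)}>0.
\end{equation}
The cells with exposure time $s$ are the $Q+1-s$ triples with $b=s-1$ and $a+c=Q-s$. This set is unchanged by exchanging $a$ and $c$, so on it both have mean $(Q-s)/2$. Thus
\begin{equation}\label{eq_Hs}
H_s=(Q+1-s)\left[\frac{Q-s}{2}-\gamma(s-1)\right]
=\frac{(Q+1-s)\big((1+\phi+\phi Q)Q-(1+2\phi Q)s\big)}{2(1+\phi Q)}.
\end{equation}
Since $(Q-1)(2+\phi Q)=\phi Q^2+2Q-\phi Q-2$, the constant in (\ref{eq_estimator}) is $1/H$ and the weight (\ref{eq_weights}) is $H_s/H$. Dividing the two identities in (\ref{eq_ratio}) by $H$ gives both parts of Theorem \ref{thm_main}. \qed

\end{document}
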